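# The First-Order Tradeoff Between Memory, Accuracy and Recovery Time in the Stochastic Point Location Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stochastic point location (SPL) problem, a learning mechanism (LM) must find a point on a line from left/right advice that is correct with probability $p$. The hierarchical scheme (HSSL) of Yazidi, Granmo, Oommen and Goodwin runs forever on a binary tree with $N$ leaves. When the point jumps, HSSL first climbs the tree to give up the old position and then descends to learn the new one. We determine how far this can be improved, to first order as $N\to\infty$. We assume independent errors, a fixed and known $p\in(1/2,1)$, and a randomized time-invariant LM with at most $N^{1+w+o(1)}$ states. We require that an error of $N^z$ cells or more have steady-state probability at most $N^{-f(z)}$, where $f\ge0$ is any nondecreasing Lipschitz function. The optimal time to recover from a jump of up to $N^x$ cells, $0<x\le1$, is then $(\tau(x)+o(1))\ln N$ queries, where $\tau(x)$ is the length of a shortest path around an obstacle in the plane. A single scheme attains this for all $x$, and on a random jump no scheme beats it with nonvanishing probability. For a polynomially small error probability, the result is a strict time–memory tradeoff: with $N^{1+o(1)}$ states the costs of forgetting and learning add, while more states let them overlap. For moments of the error, $N^{1+o(1)}$ states already give the best possible overlap.**

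***Index Terms*—Controlled random walk, finite memory, learning automata, noisy binary search, stochastic point location.**

## I. Introduction

The SPL problem models the tuning of a parameter when the only feedback is an unreliable hint about the direction in which to move. Since the best value may change, the LM is not allowed to stop. It must hold an accurate estimate while the point stays put, and abandon that estimate quickly when the point moves. This paper quantifies the conflict between these two duties.

1) *The question:* HSSL [19] has two kinds of transitions. Reverse transitions coarsen its estimate, and top-down transitions refine it. After a switch of the environment, it performs the first kind and then the second. The cost is visible in the experiments of [19]: in one setting, convergence takes about 50 iterations from the root and about 75 after a switch. Must every accurate LM pay for forgetting in addition to learning?

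2) *The result:* The answer depends on the number of states and on how errors of different sizes are penalized. For independent errors with known $p\in(1/2,1)$, we find the leading constant of the optimal recovery time among all randomized time-invariant schemes. It is determined for every polynomial memory budget, every Lipschitz profile of error exponents and every polynomial jump size. Theorem 1 is the construction and Theorem 2 is the matching lower bound.

3) *Memory buys speed:* Suppose the steady-state error probability must be at most $N^{-v}$. With $N^{1+o(1)}$ states, recovery takes $(1/C+v/C_1+o(1))\ln N$ queries. Here $C$ is the capacity of the Oracle and $C_1=(2p-1)\ln\frac{p}{1-p}$. Extra states reduce the second term. If $v\le\rho$, for an explicit constant $\rho=\rho(p)>1$, that term vanishes exactly when the exponent of the number of states reaches $1+v/\rho$.

4) *Climbing and descending can be simultaneous:* Suppose instead that the mean-square error on the unit interval must be $N^{-2+o(1)}$. The LM can then discard low-order digits of the old estimate as it acquires high-order digits of the new one. With $N^{1+o(1)}$ states it recovers as fast, to first order, as any LM with polynomially many states.

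## II. Prior Art on the SPL and on Noisy Search

We first fix the model. Let $N=2^D$, $u=\ln N$ and $q=1-p$. The interval $[0,1)$ is divided into equal cells numbered $0,\dots,N-1$. The *target* is the cell that contains the unknown point $\lambda^*$. A query is an integer $c\in\{0,\dots,N\}$. Its correct answer is Right if the target is at least $c$, and Left otherwise. The Oracle answers correctly with probability $p$, independently each time. Time is counted in queries.

Real query points would not affect our lower bound. If $\lambda^*$ is the left end of its cell, every real query is equivalent to an integer one.

### A. State-of-the-Art

1) Oommen [16] introduced the SPL and solved it by a walk between neighboring cells, whose recovery time is linear in the size of the jump. HSSL [19] walks on a tree, uses three queries per move, and converges when $p>(\sqrt5-1)/2$. Later schemes treat deceptive environments [9], [20]. A backtracking walk on a search tree appears earlier in Feige *et al.* [8].

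2) Searching once, with unrestricted memory, is well understood [1], [5], [6], [10], [13]. For error probability $\delta\to0$, Gu and Xu [11] showed that the optimal expected number of queries is $(1+o(1))(\ln N/C+\ln(1/\delta)/C_1)$. This is Burnashev's formula for feedback communication [4].

3) Changing targets are studied in change detection and isolation [15] and in interactive learning [7], without a bound on the number of states. Steady-state error under such a bound goes back to Hellman and Cover [12]; see the survey [2].

4) The closest ideas come from coding theory. Asynchronous communication [18] and unequal error protection [3], [14] both use one signal to carry a message and to rule out a distinguished hypothesis. The cost function $\Psi$ below is the "red-alert" curve of that literature, specialized to the binary symmetric channel and written as a time. Those works allow arbitrary encoders and unbounded memory. Here only comparisons are available, the memory is bounded, and the constraint is on a stationary distribution.

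## III. The Cost of Learning and Forgetting

### A. Prior and New Mathematical Tools

1) *Tools taken from the prior art:* Our search subroutine queries a fixed quantile of a posterior, as in posterior matching [13], [17]. It uses a random shift, as in [1], and finishes on a short list of queried points, as in [6], [10]. The lower bound uses change of measure, and it cuts a run at stopping times, as do the converses in [4], [14].

2) *New ingredients:* We attach two coordinates to the state of an arbitrary LM. One measures its information about the new target, and the other measures how unlikely it is under the old steady state. The memory and accuracy requirements together exclude a region of this plane. Conversely, we turn any monotone path that avoids the region into an ergodic scheme.

### B. The Cost Function

Let $H$ be the binary entropy in nats. For $y\in[0,1]$ put

$$I(y)=H(y)-H(q),\qquad G(y)=(y-q)\ln\frac pq,\qquad K(y)=G(y)-I(y).$$

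Then $K(y)=y\ln\frac yq+(1-y)\ln\frac{1-y}{p}$. Informally, if a fraction $y$ of the responses contradict the old target, each response gives $I(y)$ nats about the new target and $K(y)$ nats against the old one. Set

$$C=I(1/2),\qquad C_1=G(p),\qquad \rho=K(1/2)/C.$$

For real $a,b$ define

$$\Psi(a,b)=\min\{\theta\ge0:\ \theta I(y)\ge a\text{ and }\theta G(y)\ge a+b\text{ for some }y\in[0,1]\}.\tag{1}$$

*Lemma 1:*

1) $\Psi$ is finite, positively homogeneous, subadditive, and nondecreasing in each argument. Hence it is convex and Lipschitz.
2) For $a\ge0$ we have $\Psi(a,b)\ge a/C$, with equality if and only if $b\le\rho a$. Moreover, $\rho>1$.
3) For $b\ge0$ we have $\Psi(0,b)=b/C_1$.

*Proof:* The choice $y=1/2$ is feasible for large $\theta$, and the minimum exists by compactness. Homogeneity and monotonicity are immediate. For subadditivity, take two feasible pairs $(\theta_1,y_1)$ and $(\theta_2,y_2)$. Use $\theta_1+\theta_2$ with the $\theta$-weighted mean of $y_1,y_2$, noting that $I$ is concave and $G$ is affine.

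The maximum $C$ of $I$ is attained only at $1/2$, and $G(1/2)=(1+\rho)C$. This gives the first claim in 2). With $t=p-q$,

$$K(1/2)=\sum_{k\ge1}\frac{t^{2k}}{2k}>\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}=C.$$

Finally, $I(y)\ge0$ holds exactly on $[q,p]$, where $G$ is largest at $p$. This gives 3). ∎

*Definition 1:* A *profile* is a nondecreasing Lipschitz function $f:[0,\infty)\to[0,\infty)$. We write $\gamma$ for its Lipschitz constant. Fix a profile, $w\ge0$ and $x\in[0,1]$. A polygonal path from $(0,0)$ to $(x,f(x))$ is *admissible* if both coordinates are nondecreasing along it and each of its points $(a,b)$ satisfies

$$a\le w\quad\text{or}\quad b\ge f(a-w).\tag{2}$$

Its *length* is the sum of $\Psi$ over the increments of its segments. Let $\tau(x)=\tau_{f,w}(x)$ be the infimum of these lengths.

*Lemma 2:*

1) If $x\le x'$, then $0\le\tau(x')-\tau(x)\le(x'-x)(1/C+\gamma/C_1)$.
2) If $f(z)=v+rz$ with $v,r\ge0$, and $x>0$, then

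$$\tau(x)=\Psi(m,v)+\Psi(x-m,rx),\qquad m=\min\Big\{w,\frac{xv}{v+rx}\Big\},\tag{3}$$

where $m=0$ if $v=0$.

*Proof:* *Clipping* a path means replacing each point $(a,b)$ by $(\min\{a,x\},\min\{b,f(x)\})$. This preserves (2) and does not increase the length, so $\tau(x)\le\tau(x')$. For the other inequality, extend a path vertically to height $f(x')$ and then horizontally to abscissa $x'$.

For 2), put $\Phi(m')=\Psi(m',v)+\Psi(x-m',rx)$. By (2), the first point of height $v$ on an admissible path has abscissa $m'\le\min\{w,x\}$. By subadditivity, the path has length at least $\Phi(m')$. Conversely, the two-segment path through any such point $(m',v)$ is admissible, because $b\ge v+r(a-m')$ on its second segment. So $\tau(x)$ is the minimum of $\Phi$ on $[0,\min\{w,x\}]$. The function $\Phi$ is convex and at least $\Psi(x,v+rx)$, with equality at $xv/(v+rx)$, or at $0$ if $v=0$. This proves (3). ∎

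## IV. Solution: Climbing and Descending the Tree at Once

### A. Definitions

**Scheme.** A scheme has a finite set of states. Each state $s$ specifies a query and an estimate $\lambda(s)\in\{0,\dots,N-1\}$. The next state is drawn from a distribution that depends only on the current state and the response. There is no clock or other storage. We write $X_t$ for the state at time $t$. For each target $i$, the chain must have a unique stationary distribution $\pi_i$.

**Accuracy.** A scheme is *$f$-accurate* if

$$\pi_i\big(|\lambda-i|\ge N^z\big)\le N^{-f(z)}\qquad\text{for all }i\text{ and all }z\ge0.\tag{4}$$

A sequence of schemes is *nearly $f$-accurate* if (4) holds up to a factor $N^{o(1)}$ that is uniform in $i$ and $z$.

**Hit time.** When the target is $j$, let $T_j=\min\{t\ge0:\lambda(X_t)=j\}$.

**Vote.** A vote is the majority of $2\lceil\sqrt u\rceil+1$ repetitions of one query. It is wrong with probability $e^{-\Omega(\sqrt u)}$.

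### B. Structure of the Search Space and of the Queries

We use the binary tree of HSSL, and regard each node as an interval of cells. A node $J$ is *remote* from a cell $\lambda$ if $|J|\le\operatorname{dist}(\lambda,J)$. The maximal remote nodes are the *blocks* of $\lambda$. They form the usual Whitney decomposition, and they partition the cells other than $\lambda$. The parent of a block $J$ is not remote, so

$$|J|\le|c-\lambda|<4|J|\qquad\text{for all }c\in J.\tag{5}$$

Hence $\lambda$ has $O(D)$ blocks.

The next subroutine descends many levels of the tree. It skews its queries so that the same responses also test whether the descent should have been started.

*Lemma 3:* Let $a,b\ge0$ and $\theta>\Psi(a,b)$. There is $\varepsilon>0$ such that the following holds for large $N$. Given query points $c_0<\dots<c_S$ with $1\le S\le2N^a$, some randomized procedure makes at most $\theta u$ queries and then either rejects or returns an index in $\{0,\dots,S-1\}$. If the target is $j$, it has these properties.

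1) If $c_k\le j<c_{k+1}$, it returns $k$ with probability $1-o(1)$, uniformly.
2) If $j<c_0$, it returns an index with probability at most $N^{-b-\varepsilon}$.
3) It is a mixture of at most $3N^{a+\theta}$ deterministic decision trees.

*Proof:* Choose $\varepsilon>0$ with $\theta_0=\Psi(a+\varepsilon,b+\varepsilon)<\theta$, and take a corresponding $y$ in (1). Then $q<y<p$. Since $I(p)=0$ and $G$ is increasing, we may increase $y$ until $\theta_0I(y)=a+\varepsilon$. Then $\theta_0K(y)\ge b+\varepsilon$. Fix $\theta_1\in(\theta_0,\theta)$ and $y'\in(q,y)$ with $\theta_1K(y')\ge b+\varepsilon$. Let $n=\lceil\theta_1u\rceil$.

The procedure draws $U$ uniformly from $[0,S)$. It maintains a density on $[0,2S)$, initially uniform. At step $t=1,\dots,n$ it does the following.

- It finds the point $z_t$ that has mass $(y-q)/(p-q)$ to its right.
- It queries $c_l$, where $l$ is $\lceil z_t-U\rceil$ truncated to $[0,S]$.
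- It multiplies the density by $p$ on whichever of $[0,z_t)$ and $[z_t,2S)$ the response indicates, and by $q$ on the other. It then normalizes.

If fewer than $y'n$ responses are Right, it rejects. Otherwise it lists the indices $\lceil z-U\rceil$, for $z\in\{0,z_1,\dots,z_n\}$, that lie in $[0,S-1]$. It selects one by binary search with votes, and rejects if the list is empty. This last step takes $o(u)$ queries.

If $j<c_0$, every Right response is wrong. The Chernoff bound $e^{-nK(y')}$ then gives 2).

For 1), put $\zeta=k+U$. The correct answer at step $t$ is Right exactly when $\zeta\ge z_t$. Suppose for a moment that $\zeta$ is uniform on $[0,2S)$ and is compared with the points $z_t$ through the Oracle. The maintained density is then its posterior. So the responses are independent, and each is Right with probability $y$. With probability $1-o(1)$, the number $n_R$ of Right responses is $yn+o(n)$ and the number $n_W$ of wrong responses is $qn+o(n)$. The actual law of $\zeta$ is at most twice the uniform law, so the same holds for it.

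On this event $n_R\ge y'n$, and the final density at $\zeta$ is

$$\frac1{2S}\cdot\frac{q^{n_W}p^{n-n_W}}{y^{n_R}(1-y)^{n-n_R}}=\frac{e^{nI(y)+o(n)}}{2S}>1.$$

The density is constant on the half-open intervals cut out by $0,z_1,\dots,z_n$. The one containing $\zeta$ therefore has length less than 1, and its left end $z$ satisfies $\lceil z-U\rceil=k$. Thus $k$ is on the list, and the votes select it with probability $1-o(1)$.

For 3), each $z_t$ depends only on the earlier responses. So $U$ matters only through the integers $\lceil z-U\rceil$, for at most $2^n$ fixed points $z$. Each of them is monotone in $U$ and drops by at most $S$ in total. Together they take at most $2^nS+1\le3N^{a+\theta}$ values. ∎

### C. Mapping Responses to Transitions

Fix a small $\xi>0$ with $1/\xi$ an integer. For each $x\in\{\xi,2\xi,\dots,1\}$, choose an admissible path of length at most $\tau(x)+\xi$. Subdivide it so that each segment increases each coordinate by at most $\xi$. Call its vertices $(a_k,b_k)$, $0\le k\le n$. Choose budgets

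$$\theta_k>\Psi(a_k-a_{k-1},\,b_k-b_{k-1})$$

whose excesses sum to at most $\xi$. These data depend on $x$ but not on $N$. Let $\varepsilon$ be the least of the finitely many constants that Lemma 3 assigns to them.

The LM has one *rest state* $[\lambda]$ for each cell, and it moves between rest states in *rounds*. Algorithm 1 describes a round in which the selected block lies to the right of $\lambda$. The other case is its mirror image.

**Algorithm 1: One round, starting from $[\lambda]$**

1. *Selection.* By binary search with votes, locate the target among $\{\lambda\}$ and the blocks of $\lambda$. If the result is $\{\lambda\}$, end the round.
2. Otherwise let $J_0$ be the selected block, of size $2^h$. Take the path for the least positive multiple $x$ of $\xi$ with $h\le xD$. Put
$$h_k=\max\{0,\,h-\lceil a_kD\rceil\},\qquad g_k=\min\{h,\,\lfloor(a_k-w)^+D\rfloor\}.$$
3. For $k=1,\dots,n$, perform *stage* $k$:
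   - *Check.* Vote at both ends of $J_{k-1}$. End the round unless the votes place the target inside it.
   - *Descend.* Run Lemma 3 with parameters $(a_k-a_{k-1},\,b_k-b_{k-1},\,\theta_k)$ on the partition of $J_{k-1}$ into nodes of size $2^{h_k}$. If it rejects, end the round. Otherwise let $J_k$ be the node returned.
   - *Climb.* If $k<n$, round $\lambda$ up to a multiple of $2^{g_k}$. If $k=n$, replace $\lambda$ by the single cell of $J_n$.

When a round ends, the LM enters the rest state of the current $\lambda$. Its estimate is always the current $\lambda$, and earlier values are not stored. Lemma 3 applies because $2^{h_{k-1}-h_k}\le2N^{a_k-a_{k-1}}$. Since $g_k\le h$, rounding never takes $\lambda$ beyond the first cell of $J_0$.

Rounding plays the part of the reverse transitions of HSSL. It frees the memory that the descent needs.

### D. Analysis of the Solution

*Theorem 1:* Fix $p\in(1/2,1)$, a profile $f$, $w\ge0$ and $\eta>0$. For all large $N=2^D$ there is an $f$-accurate scheme with at most $N^{1+w+\eta}$ states and the following property. Let $x\in[0,1]$ and $|i-j|\le N^x$. If $X_0$ has law $\pi_i$ and the target is $j$, then

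$$\mathbb E\,T_j\le(\tau(x)+\eta)\ln N,$$

$$\Pr\big(\lambda(X_t)\ne j\big)\le\eta\qquad\text{for all }t\ge(\tau(x)+\eta)\ln N.$$

With $x=1$, both bounds hold from every initial state.

*Proof:* We analyze Algorithm 1, keeping only the states reachable from rest states. The constants in $O(\xi)$ depend only on $p$ and $f$. Other asymptotic notation is for fixed $\xi$, and is uniform in targets and states.

*a) Number of states.* A selection uses $O(\sqrt u\ln u)$ queries. Storing $\lambda$ and these responses takes $N^{1+o(1)}$ states.

After stage $k<n$, including $k=0$, the LM stores the direction, $h$, $k$, $J_k$ and $\lambda$. There are $O(D)$ choices for the first three items and at most $N2^{-h_k}$ choices for $J_k$. These determine $J_0$. By (5), there are then at most $5\cdot2^{h-g_k}$ choices for $\lambda$. The definitions give $h-h_k-g_k\le wD+2$, so the total is $O(DN^{1+w})$.

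Within a stage, the LM also stores the index of a decision tree and the responses received in that stage. Since $\theta_k=O(\xi)$, this costs a factor $N^{O(\xi)}$. There are thus at most $N^{1+w+O(\xi)}$ states.

*b) Typical rounds.* Let the target be $j$. Every round lasts $O(u)$ queries. A round from $[j]$ ends at the selection, except with probability $e^{-\Omega(\sqrt u)}$.

Consider a round from $[\lambda]$ with $1\le|\lambda-j|\le N^{x'}$, where $x'\le1$. With probability $1-o(1)$, it selects the block containing $j$, passes all stages correctly, and ends in $[j]$. By (5), it then uses a path with $x\le x'+\xi$. By Lemma 2, it lasts at most $(\tau(x')+O(\xi))u$ queries. In particular, $[j]$ is reachable from every state, so $\pi_j$ is unique.

*c) Damage done in one round.* Define the loss $\ell(0)=0$ and $\ell(d)=N^{f(\log_Nd)}$ for $d\ge1$. It is nondecreasing and satisfies $\ell(2d)\le2^\gamma\ell(d)$. Hence

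$$\ell(d+d')\le2^\gamma\big(\ell(d)+\ell(d')\big).\tag{6}$$

Consider a round that starts with error $d=|\lambda-j|$. By symmetry, suppose that any block it selects lies to the right of $\lambda$. Call the round *false* if it selects a block with $j<\min J_0$. Let $Z$ be the total displacement of the estimate if the round is false, and let $Z=0$ otherwise.

The error never exceeds $d+Z$ during the round. For a false round this is the triangle inequality. If a block is selected and $\min J_0\le j$, then $|J_0|\le d$ by (5). Every estimate then lies between the initial $\lambda$ and $\max J_0$, and so within $d$ of $j$.

In a false round, $j$ lies to the left of every $J_k$. By Lemma 3, the first $k\ge1$ stages are all passed with probability at most $N^{-b_k-\varepsilon}$. There are two cases.

- Exactly $k<n$ stages are passed. The successive roundings amount to one rounding, so $Z<2^{g_k}$. Thus $Z=0$ unless $a_k>w$. In that case (2) gives $\ell(Z)\le N^{f(a_k-w)}\le N^{b_k}$.
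- All $n$ stages are passed. Then $Z<4N^x$ by (5), so $\ell(Z)\le4^\gamma N^{b_n}$.

Summing over $k$, we obtain, for a round from any rest state,

$$\mathbb E\,\ell(Z)=O(N^{-\varepsilon}).\tag{7}$$

*d) Steady state.* Suppose that a round starts with error $d\ge1$ and ends with error $d'$. By b), $d'=0$ with probability $1-o(1)$. Since $\ell(d)\ge1$, (6) and (7) give

$$\mathbb E\,\ell(d')\le2^\gamma\big(o(1)\ell(d)+O(N^{-\varepsilon})\big)\le\ell(d)/2.\tag{8}$$

They also show that the expected loss, summed over the time steps of this round, is $O(u\,\ell(d))$.

Now consider a cycle from $[j]$ to the next visit to $[j]$. By (7), its first round accumulates expected loss $O(uN^{-\varepsilon})$. By (7) and (8), the values of $\ell$ at the starts of its later rounds have expected sum $O(N^{-\varepsilon})$. The whole cycle therefore accumulates expected loss $O(uN^{-\varepsilon})$.

A stationary mean equals the expected sum over a cycle divided by the expected cycle length, which is at least 1. So $\mathbb E_{\pi_j}\ell(|\lambda-j|)\le1$ for large $N$, and Markov's inequality gives (4).

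A cycle continues beyond its first selection with probability $e^{-\Omega(\sqrt u)}$, and it then has expected length $O(u)$. Hence $\pi_j$ gives mass $1-o(1)$ to the selection states with estimate $j$.

*e) Recovery.* Start from any state, with target $j$. Within $O(\xi)u$ queries, the LM finishes its current selection or stage. It is then at rest, or at the start of a stage on some node $J$. With probability $1-o(1)$, one of the following happens.

- If $j\in J$, the remaining stages lead to $[j]$.
- If $j\notin J$, the check ends the round without changing $\lambda$, and at most one further round leads to $[j]$.
- If the LM is at rest, at most one round leads to $[j]$.

So $[j]$ is reached within $(\tau(1)+O(\xi))u$ queries with probability $1-o(1)$. Repeating this bound shows that the expected time to reach $[j]$ is $O(u)$ from every state.

If $X_0$ has law $\pi_i$, then by d) it is, with probability $1-o(1)$, a selection state with estimate $i$. In the cases above, $J$ is then a block of $i$, and any further round starts from $[i]$. By b), the bound improves to $(\tau(x)+O(\xi))u$ when $|i-j|\le N^x$. In both situations, the exceptional event adds only $o(u)$ to the expected time.

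After reaching $[j]$, the LM keeps the estimate $j$ for the next $O(u)$ queries with probability $1-o(1)$, by b). For small $\xi$, this proves the second bound for $t\le t_1=\lceil(\tau(1)+\eta)u\rceil$. For larger $t$, apply the bound for arbitrary initial states from time $t-t_1$. Choosing $\xi$ small in terms of $\eta$ completes the proof. ∎

*Remark 1:* Letting $\eta\to0$ slowly gives $N^{1+w+o(1)}$ states and recovery time $(\tau(x)+o(1))\ln N$. The scheme is not told the size of the jump.

## V. A Matching Lower Bound

The following bound makes no assumption on the structure of the scheme. It also needs no adversarial initial state, since the LM starts in equilibrium.

*Theorem 2:* Fix $p\in(1/2,1)$, a profile $f$, $w\ge0$, $x\in(0,1]$ and $\eta>0$. Consider any sequence of nearly $f$-accurate schemes with at most $N^{1+w+o(1)}$ states. Choose the old target $i$ uniformly. Given $i$, independently draw $X_0$ from $\pi_i$ and the new target $j$ uniformly from $V_i=\{j:1\le|j-i|\le N^x\}$. Then

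$$\Pr\big(T_j\le(\tau(x)-\eta)\ln N\big)\to0.$$

*Proof:* Choose $\kappa=o(u)$ with $\kappa\ge u^{2/3}$, large enough that there are at most $N^{1+w}e^\kappa$ states and (4) holds up to a factor $e^\kappa$. We consider only times up to $t^*=\lceil\tau(x)u\rceil$. We shall discard $u^{O(1)}$ events, each of probability $e^{-\Omega(u^{1/3})}$. Their union has probability $o(1)$.

Let $\nu_t^{ij}$ be the law of $X_t$ given $i$ and $j$. Let $\nu_t^i$ be its average over $j\in V_i$. Define

$$A_t=\ln\frac{\nu_t^{ij}(X_t)}{\nu_t^i(X_t)},\qquad B_t=\ln\frac{\nu_t^i(X_t)}{\pi_i(X_t)}.$$

Both responses are possible under every target, so the chain never leaves the support of $\pi_i$. Hence $A_t$ and $B_t$ are almost surely finite. Also $A_0=B_0=0$.

*a) The speed of $(A_t,B_t)$.* Fix $t<t'\le t^*$. Put $n=t'-t$, $\Delta A=A_{t'}-A_t$ and $\Delta B=B_{t'}-B_t$. Let $\omega$ be the sequence of states and responses from $s=X_t$ to $s'=X_{t'}$. Given $i$ and $j$, it has probability

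$$\nu_t^{ij}(s)\,W(\omega)\,P_j(\omega).$$

Here $W$ is the product of the scheme's own transition probabilities. Further, $P_j=q^lp^{n-l}$, where $l$ counts the responses in $\omega$ that are wrong for $j$.

Let $k$ count the responses that are wrong for $i$. Put $P_i=q^kp^{n-k}$, and $Q_y=y^k(1-y)^{n-k}$ for $y\in\{0,1/n,\dots,1\}$. Note that $\nu_t^i(s)WQ_y$ is a probability distribution on sequences $\omega$ and does not depend on $j$. Therefore

$$\mathbb E\Big[e^{\Delta A}\frac{Q_y}{P_j}\,\Big|\,i\Big]\le\sum_\omega\nu_t^i(s)WQ_y\cdot\frac1{|V_i|}\sum_{j\in V_i}\frac{\nu_{t'}^{ij}(s')}{\nu_{t'}^i(s')}\le1.$$

Similarly, by the stationarity of $\pi_i$,

$$\mathbb E\Big[e^{\Delta A+\Delta B}\frac{P_i}{P_j}\,\Big|\,i,j\Big]\le\sum_\omega\pi_i(s)WP_i\cdot\frac{\nu_{t'}^{ij}(s')}{\pi_i(s')}\le1.$$

Terms with a zero denominator are omitted from these sums. By Markov's inequality, we may assume that all the random variables inside these expectations are at most $e^\kappa$, for all $t,t'$ and $y$. By Hoeffding's inequality, we may also assume that $|l-qn|\le\kappa$ for all $t,t'$.

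Now take the realized value $y=k/n$. Then

$$\ln P_j=-nH(q)+O(\kappa),\qquad\ln Q_y=-nH(y),\qquad\ln P_i=-n\big(H(q)+G(y)\big).$$

It follows that $\Delta A\le nI(y)+O(\kappa)$ and $\Delta A+\Delta B\le nG(y)+O(\kappa)$. Since $\Psi$ is Lipschitz,

$$\Psi(A_{t'}-A_t,\,B_{t'}-B_t)\le t'-t+O(\kappa)\qquad\text{for all }t<t'\le t^*.\tag{9}$$

The case $n=1$ also gives $A_{t+1}\le A_t+O(\kappa)$.

*b) The excluded region.* Fix an integer $M\ge3$ such that $\xi=x/M$ satisfies $2\xi/C<\eta$. Let $z$ range over the nonnegative numbers among $x-\kappa/u$ and $k\xi-w$, $0\le k\le M$. We claim that we may assume, for all such $z$ and all $t\le t^*$,

$$|\lambda(X_t)-i|\ge N^z\ \Longrightarrow\ B_t\ge f(z)u-2\kappa,\tag{10}$$

$$|\lambda(X_t)-i|<N^z\ \Longrightarrow\ A_t\le(w+z)u+2\kappa,\tag{11}$$

$$\lambda(X_t)=j\ \Longrightarrow\ A_t\ge xu-\kappa.\tag{12}$$

A state that violates (10) has $\nu_t^i\le N^{f(z)}e^{-2\kappa}\pi_i$. By accuracy, such states have total probability at most $e^{-\kappa}$.

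For (11) we use the memory bound. There are at most $3N^z\cdot N^{1+w}e^\kappa$ pairs $(i,s)$ with $|\lambda(s)-i|<N^z$. Since $A_t\le-\ln\nu_t^i(X_t)$, a violation requires $(i,X_t)$ to be one of these pairs with $\nu_t^i(s)<N^{-w-z}e^{-2\kappa}$. Each pair occurs with probability $\nu_t^i(s)/N$, so the total is at most $3e^{-\kappa}$.

For (12), note that $|V_i|\ge N^x/2$. Given $i$, a violation has probability at most

$$\frac1{|V_i|}\sum_{j\in V_i}\ \sum_{s:\lambda(s)=j}N^xe^{-\kappa}\nu_t^i(s)\le2e^{-\kappa}.$$

This proves the claim. We also assume that $|j-i|\ge N^xe^{-\kappa}$, which fails with probability at most $4e^{-\kappa}$.

*c) Extracting an admissible path.* Suppose that $T_j\le t^*$ and that none of the discarded events occurs. Put $t_M=T_j$. For $0\le k<M$, let $t_k$ be the first time at which $A_t\ge k\xi u$. By (12) and the one-step bound in a), for large $N$ we have $0=t_0<t_1<\dots<t_M$, with

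$$A_{t_k}=k\xi u+O(\kappa)\quad(k<M),\qquad A_{t_M}\ge xu-\kappa.$$

Put $\beta_k=B_{t_k}/u$. By (9) and Lemma 1,

$$\sum_{k=1}^M\Psi(\xi,\beta_k-\beta_{k-1})\le T_j/u+o(1).\tag{13}$$

Let $\delta=(\gamma+2)\kappa/u$. Suppose that $k<M$ and $z=(k-1)\xi-w\ge0$. Then $A_{t_k}>(w+z)u+2\kappa$. By (11), the estimate at time $t_k$ is at least $N^z$ cells from $i$. So (10) gives

$$\beta_k\ge f\big((k-1)\xi-w\big)-\delta.\tag{14}$$

At time $t_M$, (10) with $z=x-\kappa/u$ gives $\beta_M\ge f(x)-\delta$.

Define $b_k=\delta+\max_{l\le k}\beta_l$. Then $0\le b_k-b_{k-1}\le(\beta_k-\beta_{k-1})^+$. By Lemma 1, $\Psi(\xi,\cdot)$ is nondecreasing and is constant on $(-\infty,0]$. Hence (13) remains true with $b_k$ in place of $\beta_k$.

Consider the path with vertices

$$(0,0),\ (0,b_2),\ (\xi,b_3),\ \dots,\ ((M-2)\xi,b_M),\ (x,b_M).$$

For $2\le k<M$, the segment leaving $((k-2)\xi,b_k)$ has $a\le(k-1)\xi$ and $b\ge b_k$. It satisfies (2) by (14). The first segment has $a=0$, and the last has $b\ge f(x)$. After clipping, the path is therefore admissible.

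The first segment costs at most $\Psi(\xi,b_1-b_0)+\Psi(\xi,b_2-b_1)+\delta/C_1$, and the last costs $2\xi/C$. Consequently

$$\tau(x)\le T_j/u+2\xi/C+o(1).$$

Since $2\xi/C<\eta$, this excludes $T_j\le(\tau(x)-\eta)u$ for large $N$. ∎

## VI. Consequences and Comparison With Existing Solutions

By Theorems 1 and 2, $\tau(x)$ is the optimal coefficient of $\ln N$ in the recovery time. Formula (3) and Lemma 1 evaluate it for the two usual measures of accuracy.

*Corollary 1 (error probability):* Require a steady-state error probability of at most $N^{-v}$, where $v>0$, and allow $N^{1+w+o(1)}$ states. With $m=\min\{w,1\}$, the optimal coefficient for unrestricted jumps is

$$\tau(1)=\Psi(m,v)+\frac{1-m}{C}.$$

It equals $1/C+v/C_1$ at $w=0$. It decreases strictly until $w=\min\{1,v/\rho\}$ and is constant afterwards. It equals $1/C$ if and only if $v\le\rho\min\{w,1\}$.

*Proof:* Take $f\equiv v$ in (3). The function $m\mapsto\Psi(m,v)-m/C$ is convex and nonnegative on $[0,\infty)$, and it vanishes exactly for $m\ge v/\rho$. It therefore decreases strictly on $[0,v/\rho]$. ∎

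*Corollary 2 (moments):* Fix $r>0$. Require that the steady-state $r$th moment of the error, measured on the unit interval, be at most $N^{-r+o(1)}$. For every $w\ge0$ and $x\in(0,1]$, the optimal coefficient is $\tau(x)=x\Psi(1,r)$. It equals $x/C$ if and only if $r\le\rho$.

*Proof:* The requirement is equivalent to near $f$-accuracy for $f(z)=rz$. One direction is Markov's inequality, and the other is a sum over the $D$ dyadic error scales. Now take $v=0$ in (3). ∎

These results compare with the prior art as follows.

1) *Speed of HSSL:* A jump across the point $1/2$, even by one cell, forces HSSL to spend at least $6\log_2N$ queries in passing from the old leaf to the new one. Under a moment requirement, Algorithm 1 recovers from any jump of $N^{o(1)}$ cells in $o(\ln N)$ queries. It has the optimal coefficient for all polynomial jump sizes.

2) *Accuracy of HSSL:* In the chain of [19], the stationary weight grows by a factor $p^2/q$ per level along the path to the target. Off that path it shrinks by a factor $pq/(p^2+q^2)<1/2$ per level. When $p^2>q$, the root thus has probability $\Theta((q/p^2)^D)$. So HSSL can meet the requirement of Corollary 2 only if $p^2\ge2^rq$. The golden ratio threshold is the case $r=0$ of this inequality, and mean-square accuracy needs $p\ge2\sqrt2-2\approx0.828$. Theorem 1 holds for every $p\in(1/2,1)$.

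3) *Searching once:* The coefficient $1/C+v/C_1$ of [4], [11] is optimal for an ergodic LM only at $w=0$. Every positive memory exponent beats it. This does not contradict those works, because our guarantee $N^{-v}$ concerns the steady state rather than the moment of the first hit.

## VII. Numerical Values

For $b>\rho$, (1) gives $\Psi(1,b)=1/I(y)$, where $y\in(1/2,p)$ solves $K(y)=bI(y)$. Table I evaluates Corollary 1 at the three values of $p$ tabulated in [19].

**TABLE I.** Optimal number of queries per bit of resolution, $\tau(1)\ln2$, for error probability $N^{-2}$

| $p$ | $\rho$ | Capacity bound | $w=0$ | $w=1/2$ | $w\ge1$ |
|---|---|---|---|---|---|
| 0.70 | 1.06 | 8.42 | 12.51 | 10.63 | 9.33 |
| 0.85 | 1.24 | 2.56 | 3.70 | 3.11 | 2.73 |
| 0.95 | 1.68 | 1.40 | 1.92 | 1.58 | 1.42 |

The last column is also the optimum for mean-square error $N^{-2+o(1)}$, where it is reached already at $w=0$. The entries are limits as $N\to\infty$, not simulation results. We have not optimized the lower-order terms of Algorithm 1, and we make no claim about its performance at small resolutions.

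## VIII. Conclusion

HSSL forgets an old target before it learns a new one. For known $p$ and to first order in $\ln N$, we have determined when these two tasks can be overlapped, and by how much.

1) Every finite-state LM obeys a lower bound given by a shortest path in the plane. The obstacle is the accuracy profile, shifted by the memory exponent.
2) A scheme on the tree of HSSL attains this bound for all jump sizes at once. It uses skewed queries, and it coarsens the old estimate while refining the new one.
3) A polynomially small error probability leads to a strict time–memory tradeoff. The moment requirement of Corollary 2 does not.

The second-order term of the recovery time remains open. We also do not know whether the coefficient of Corollary 2 can be attained for every $r$ with $O(N)$ states, or how the tradeoff changes when $p$ is unknown.
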